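\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corr}{Corollary}[section]
\newtheorem{lema}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\pk}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\pu}[1]{\mathbb{P}_u\left\{#1\right\}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\Gb}{\overline{G}}
\newcommand{\ve}{\varepsilon}
\newcommand{\tou}{\stackrel{\mathbb{P}_u}{\longrightarrow}}
\newcommand{\pf}[1]{\medskip\noindent\textsc{Proof of #1.}}
\newcommand{\QED}{\hfill$\Box$}

\begin{document}

\begin{center}
{\bf UNBOUNDED RANDOM SCALING OF GUMBEL RISKS}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\bigskip

\begin{quote}
\noindent\textbf{Abstract.}
Let $Y_1,Y_2$ be independent positive risks, where $Y_1$ is unbounded and lies in the Gumbel max-domain of attraction, with an auxiliary function that is regularly varying with index $1-p$. The product $Y_1Y_2$ is known to stay in the Gumbel domain when $Y_2$ is bounded. For each $p\ge0$ we give a necessary and sufficient condition on the tail of an arbitrary $Y_2$ for this to be true for all such $Y_1$. For $p>0$ we also determine when the product has a regularly varying auxiliary function; a log-Weibullian tail of $Y_2$ is enough. For Weibullian $Y_1$ we obtain a criterion for each individual pair and, when it holds, the exact tail asymptotics. Finally, an unbounded Gumbel risk stays in the Gumbel domain under all bounded factors if and only if its auxiliary function is pseudo-regularly varying.

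\bigskip
\noindent\textit{Keywords and phrases}: Gumbel max-domain of attraction; random scaling; pseudo-regular variation; log-Weibullian tails; Tauberian theorem; Gaussian scale mixture.
\end{quote}

\section{Introduction}

Let $X=Y_1Y_2$, where the random variable (rv) $Y_1$ is a risk and $Y_2$ is a random scale. Unless stated otherwise, the factors of a product are positive and independent. We ask when $X$ inherits from $Y_1$ the membership of the Gumbel max-domain of attraction. Write $Y\in GMDA(a)$ if $Y$ has an infinite right endpoint and
\begin{equation}\label{gmda}
\lim_{u\to\infty}\frac{\pk{Y>u+xa(u)}}{\pk{Y>u}}=e^{-x},\qquad x\ge0,
\end{equation}
and $Y\in GMDA$ if this holds for some positive auxiliary function $a$. Let $RV_\alpha$ be the class of functions regularly varying at infinity with index $\alpha$. For $p\ge0$, let $\GG_p$ be the class of positive rvs that belong to $GMDA(a)$ for some $a\in RV_{1-p}$. Lognormal, gamma and half-normal rvs belong to $\GG_0$, $\GG_1$ and $\GG_2$, respectively.

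D\c{e}bicki, Farkas and Hashorva (2018, Theorem 1.1) proved that if $Y_1\in\GG_p$ and $Y_2$ has right endpoint $1$, then $X$ is in the Gumbel domain with the same auxiliary function as $Y_1$. Our main result keeps their hypothesis on $Y_1$ and replaces the boundedness of $Y_2$ by a necessary and sufficient condition.

A positive function $f$ is {\it pseudo-regularly varying} (PRV) if $f(v_n)\sim f(u_n)$ whenever $v_n\sim u_n\to\infty$; see Cline (1994) and Buldygin et al.\ (2018). Regularly varying functions are PRV. For $p,u>0$ let $c_p(u)$ be the largest maximizer of
\begin{equation}\label{cp}
y\longmapsto e^{-(u/y)^p}\,\pk{Y_2\ge y},\qquad y>0.
\end{equation}
It exists, since this function is upper semicontinuous, is not identically zero, and vanishes at $0$ and at $\infty$.

\begin{theorem}\label{main}
Let $Y_2$ be an arbitrary positive rv.\\
(a) Let $p>0$ and let $Y_1\in\GG_p$ have auxiliary function $a$. The following are equivalent:
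\begin{enumerate}
\item[(i)] $YY_2\in GMDA$ for every $Y\in\GG_p$;
\item[(ii)] $X=Y_1Y_2\in GMDA(b)$ for some PRV function $b$;
\item[(iii)] $c_p$ is PRV and $c_p(u)=o(u)$ as $u\to\infty$.
\end{enumerate}
If they hold, then there is $v=v(u)\to\infty$ such that $y_u=c_p(v)$ satisfies
\begin{equation}\label{saddle}
-\log\pk{Y_1>u/y_u}\sim(v/y_u)^p,\qquad u\to\infty.
\end{equation}
For any such $v$ and every $\ve>0$,
\begin{equation}\label{bform}
b(u)\sim y_u\,a(u/y_u),\qquad \pk{|Y_2/y_u-1|>\ve\ \big|\ X>u}\to0 .
\end{equation}
(b) We have $YY_2\in GMDA$ for every $Y\in\GG_0$ if and only if, for some $C>1$ and all large $y$,
\begin{equation}\label{square}
\pk{Y_2\ge Cy}\le\pk{Y_2\ge y}^2 .
\end{equation}
In that case $YY_2\in\GG_0$ for every $Y\in\GG_0$.
\end{theorem}

If $Y_2$ has right endpoint $1$, then \eqref{square} is trivial, $c_p(u)\to1$, and \eqref{bform} reads $b\sim a$. Among the unbounded factors admitted for every $p$ are Poisson and geometric rvs (conditioned to be positive), which lie in no max-domain of attraction. On the other hand, for $p>0$ there are inadmissible factors with arbitrarily light tails, see Remark \ref{examples}.

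The PRV property in (ii) is explained by the next result. It identifies the exact hypothesis on $Y_1$ under which the theorem of D\c{e}bicki, Farkas and Hashorva holds.

\begin{theorem}\label{bounded}
Let $Y_1\in GMDA(a)$ be positive. If $a$ is PRV, then $Y_1Y_2\in GMDA(a)$ for every $Y_2$ with right endpoint $1$. If $a$ is not PRV, then $Y_1Y_2\notin GMDA$ for some $Y_2$ with right endpoint $1$.
\end{theorem}

The closest earlier results on Gumbel attraction of products give sufficient conditions. Hashorva et al.\ (2010) allow any $a$, but take $Y_2$ bounded with a regularly varying tail at its endpoint. For two Weibullian factors, the exact tail of $X$ was found by Arendarczyk and D\c{e}bicki (2011), and in greater generality by Hashorva and Weng (2014) and D\c{e}bicki et al.\ (2018). After taking logarithms, the convolution theorem of Balkema et al.\ (1993), in the tail form given by Asmussen et al.\ (2017), covers pairs of tails that are both asymptotically smooth and log-concave. Rojas-Nandayapa and Xie (2018) give a sufficient condition on the Laplace transform of $1/Y_2$ when $Y_1$ is of phase type with real eigenvalues. Theorem \ref{main} assumes no smoothness of $Y_2$ and no knowledge of its exact tail asymptotics.

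We apply our results to:\\
$\diamond$ the maxima of Gaussian scale mixtures,\\
$\diamond$ the supremum of fractional Brownian motion over an independent random interval.\\
In both cases we obtain a necessary and sufficient condition for Gumbel attraction.

Section 2 treats log-Weibullian factors and Weibullian risks. Section 3 contains the two applications, and Section 4 the proofs.

\section{Log-Weibullian Factors and Weibullian Risks}

Put $R_2(y)=-\log\pk{Y_2\ge y}$. For $q\in[0,\infty]$ we write $Y_2\in\WW_q$ in the following cases:
\begin{itemize}
\item[$\diamond$] $0<q<\infty$: $Y_2$ is unbounded and $R_2\in RV_q$;
\item[$\diamond$] $q=\infty$: $Y_2$ is bounded, or $R_2(zy)/R_2(y)\to\infty$ as $y\to\infty$ for all $z>1$;
\item[$\diamond$] $q=0$: $Y_2$ is unbounded and, for some slowly varying $g_2\to\infty$, we have $(R_2(zy)-R_2(y))/g_2(y)\to\log z$ as $y\to\infty$ for all $z>0$.
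\end{itemize}
A log-Weibullian rv, i.e., one with $R_2(y)\sim L_2y^q$ for some $L_2,q>0$, is in $\WW_q$. A lognormal rv is in $\WW_0$. These classes consist of exactly the factors for which the product again has a regularly varying auxiliary function.

\begin{theorem}\label{tauber}
Let $Y_1\in\GG_p$ with $p>0$. Let $r\in[0,p]$ and $q\in[0,\infty]$ satisfy $1/r=1/p+1/q$, where $1/0=\infty$ and $1/\infty=0$. Then
\[
Y_1Y_2\in\GG_r\quad\Longleftrightarrow\quad Y_2\in\WW_q .
\]
The product never belongs to $\GG_r$ with $r>p$.
\end{theorem}

The relation between $p,q,r$ is familiar for logarithmic tail asymptotics; see D\c{e}bicki et al.\ (2018), Vladimirova et al.\ (2021), and the exponential Tauberian theorems in Bingham et al.\ (1987, Section 4.12). The point here is that logarithmic information on $Y_2$ yields the ratio limit \eqref{gmda} for $X$.

\begin{rem}\label{explicit}
Let $Y_1\in\GG_p$, $-\log\pk{Y_1>u}\sim L_1u^p$ and $R_2(u)\sim L_2u^q$, with all constants in $(0,\infty)$. Theorem 2.1(a) of D\c{e}bicki et al.\ (2018) states that $-\log\pk{X>u}\sim r^{-1}(pL_1)^{r/p}(qL_2)^{r/q}u^r$. By Theorem \ref{tauber}, $X\in GMDA(b)$ with $b\in RV_{1-r}$. The representation \eqref{rep} below and Karamata's theorem give $u/b(u)\sim-r\log\pk{X>u}$. Hence
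\[
b(u)\sim(pL_1)^{-r/p}(qL_2)^{-r/q}\,u^{1-r}.
\]
\end{rem}

For one fixed $Y_1$, Theorem \ref{main}(a) decides Gumbel attraction with a PRV auxiliary function. This qualification can be dropped when $Y_1$ is Weibullian, that is,
\begin{equation}\label{weib}
\pk{Y_1>u}\sim g(u)\exp(-Lu^p),\qquad u\to\infty,
\end{equation}
with $L,p>0$ and $g$ regularly varying.

\begin{theorem}\label{exact}
Let $Y_1$ satisfy \eqref{weib} and let $Y_2$ be any positive rv. Put $\phi(\theta)=\E\exp(-\theta Y_2^{-p})$ and $m=-\phi'/\phi$. Then $X\in GMDA$ if and only if
\begin{equation}\label{vm}
\lim_{\theta\to\infty}\frac{\phi(\theta)\phi''(\theta)}{\phi'(\theta)^2}=1 .
\end{equation}
In that case $X\in GMDA(b)$ with $b(u)=u^{1-p}/(pL\,m(Lu^p))$, and
\begin{equation}\label{tail}
\pk{X>u}\sim g\bigl(u\,m(Lu^p)^{1/p}\bigr)\,\phi(Lu^p),\qquad u\to\infty .
\end{equation}
\end{theorem}

For phase-type $Y_1$ with real eigenvalues, the sufficiency of a von Mises condition of this kind, imposed on a derivative of $\phi$, is Theorem 3.6 of Rojas-Nandayapa and Xie (2018).

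\begin{rem}\label{examples}
If $Y_2$ is unbounded and takes values in $\{2^j:j\ge0\}$, then $Y_1Y_2\notin GMDA$ for all $Y_1\in\GG_p$, $p>0$, however light the tail of $Y_2$ is. This is proved after \eqref{conc} below. Such a factor can satisfy \eqref{square}: take $\pk{Y_2\ge2^j}=\exp(1-2^j)$. A lognormal factor violates \eqref{square}, yet it is admissible for every $p>0$ by Theorem \ref{tauber}. Thus neither of the conditions (iii) and \eqref{square} implies the other.
\end{rem}

\section{Applications}

\subsection{Maxima of Gaussian scale mixtures}
Let $S>0$ be independent of an $N(0,1)$ rv $\mathcal N$, and let $M_n$ be the maximum of $n$ independent copies of $S\mathcal N$.

\begin{corr}\label{gauss}
There are constants $a_n>0$ and $d_n$ such that $(M_n-d_n)/a_n$ has a Gumbel limit law if and only if $\phi(\theta)=\E\exp(-\theta/S^2)$ satisfies \eqref{vm}. In that case, with $m=-\phi'/\phi$,
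\[
\pk{S\mathcal N>u}\sim\frac{\phi(u^2/2)}{u\sqrt{2\pi\,m(u^2/2)}},\qquad u\to\infty.
\]
The condition holds whenever $S\in\WW_q$ for some $q\in[0,\infty]$.
\end{corr}

\subsection{Supremum of fractional Brownian motion over a random interval}
Let $B_H$ be a standard fractional Brownian motion with Hurst index $H\in(0,1)$, let $\mathcal T>0$ be independent of $B_H$, and put $M(\mathcal T)=\sup_{t\in[0,\mathcal T]}B_H(t)$. Bounded and Weibullian $\mathcal T$ were treated by Arendarczyk and D\c{e}bicki (2011) and D\c{e}bicki et al.\ (2018). For log-Weibullian $\mathcal T$ and $H>1/2$, the latter paper gives the logarithmic tail asymptotics of $M(\mathcal T)$.

\begin{corr}\label{fbm}
(a) $M(\mathcal T)\in GMDA$ if and only if $\phi(\theta)=\E\exp(-\theta\mathcal T^{-2H})$ satisfies \eqref{vm}.\\
(b) If $-\log\pk{\mathcal T>t}\sim Lt^\alpha$ with $L,\alpha>0$, then $M(\mathcal T)\in GMDA(b)$, where
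\[
b(u)=\Bigl(\frac{H}{\alpha L}\Bigr)^{\frac{2H}{2H+\alpha}}u^{\frac{2H-\alpha}{2H+\alpha}} .
\]
\end{corr}

\section{Proofs}

Put $\Fb(u)=\pk{Y_1>u}$, $R=-\log\Fb$ and $\Gb(u)=\pk{X>u}$. An auxiliary function is unique up to asymptotic equivalence. By the representation theorem of Balkema and de Haan (Resnick (1987), Proposition 1.4), $Y_1\in GMDA$ if and only if
\begin{equation}\label{rep}
\Fb(u)\sim C\exp\Bigl(-\int_1^u\frac{dv}{a(v)}\Bigr)
\end{equation}
for some $C>0$ and a positive, locally absolutely continuous $a$ with $a'(u)\to0$; this $a$ is then an auxiliary function. Whenever a rv is known to be in $GMDA$, we use such a version. We put $h(u)=u/a(u)$ for $u\ge1$ and $h(u)=h(1)$ for $u<1$.

We need the following standard consequences of \eqref{rep}. The function $h$ tends to infinity, so $\Fb(\lambda u)/\Fb(u)\to0$ for $\lambda>1$ (rapid variation) and all positive moments are finite. We have $a(u+xa(u))\sim a(u)$ locally uniformly in $x$. The limit \eqref{gmda} holds for all real $x$, and uniformly in $x\ge0$. Finally, for every $\beta>0$ and all large $u$ we have $a(u+y)\le a(u)+y/\beta$ for $y\ge0$, whence
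\begin{equation}\label{poly}
\Fb(u+xa(u))\le2(1+x/\beta)^{-\beta}\,\Fb(u),\qquad x\ge0 .
\end{equation}

For $C,\alpha>0$, the rv $Y_1$ is in $GMDA$ if and only if $CY_1^\alpha$ is, and the corresponding function $\tilde h$ satisfies $\tilde h(Cu^\alpha)\sim h(u)/\alpha$. This transformation preserves the PRV property, and maps $\GG_p$ onto $\GG_{p/\alpha}$ and $\WW_q$ onto $\WW_{q/\alpha}$.

From Bingham et al.\ (1987, Sections 1.5--1.6) we use the uniform convergence theorem, Potter's bounds, and Karamata's theorem with its converse. We also use that $f\in RV_\alpha$, $\alpha>0$, has a continuous asymptotic inverse $f^*\in RV_{1/\alpha}$, so that $f^*(f(x))\sim f(f^*(x))\sim x$.

Let $T=1/Y_2$, let $t_0\ge0$ be its left endpoint, and put $\psi(t)=-\log\pk{T\le t}\in[0,\infty]$. By independence, for $0\le t\le t'$,
\begin{equation}\label{basic}
\Gb(u)\ge e^{-R(ut)-\psi(t)},\qquad \pk{X>u,\ t\le T\le t'}\le e^{-R(ut)-\psi(t')} .
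\end{equation}
We write $\mathbb P_u$ and $\E_u$ for probability and expectation given $X>u$, and $\tou$ for convergence in $\mathbb P_u$-probability as $u\to\infty$. Under $\mathbb P_u$ the law of $T$ is $\Fb(ut)\pk{T\in dt}/\Gb(u)$.

All the proofs rest on the following lemma. Its part (a) is the argument of Lemma 4.1 in D\c{e}bicki et al.\ (2018).

\begin{lema}\label{crit}
Let $Y_1\in GMDA(a)$ and let $Y_2$ be any positive rv.\\
(a) $T\tou t_0$.\\
(b) Let $b$ be a positive function and $k(u)=u/b(u)$. Then $X\in GMDA(b)$ if and only if
\[
uT\tou\infty\quad\text{and}\quad h(uT)/k(u)\tou1 .
\]
\end{lema}

\pf{Lemma \ref{crit}}
For $t>t'>t_0$ we have $\pu{T>t}\le\Fb(ut)/(\Fb(ut')\pk{T\le t'})\to0$ by rapid variation. This proves (a).

If $X\in GMDA$, then $\Gb$ is rapidly varying, and by \eqref{basic}, for every $M>0$,
\[
\pu{uT\le M}\le\frac{\pk{T\le M/u}}{\Gb(u)}\le\frac{\Gb(2u)}{\Fb(2M)\Gb(u)}\to0 .
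\]
So we may assume $uT\tou\infty$ in both directions of (b). Put $V_u=h(uT)/k(u)$. Since \eqref{gmda} is uniform in $x\ge0$,
\[
\frac{\Gb(u+xb(u))}{\Gb(u)}=\E_u\frac{\Fb(uT+xb(u)T)}{\Fb(uT)}=\E_ue^{-xV_u}+o(1),\qquad x\ge0 .
\]
If $V_u\tou1$, this tends to $e^{-x}$. Conversely, if it tends to $e^{-x}$ for $x=1,2$, then $\E_u(e^{-V_u}-e^{-1})^2\to0$, so $V_u\tou1$. \QED

\medskip
We prove Theorem \ref{bounded} first, because it is used for Theorem \ref{main}.

\pf{Theorem \ref{bounded}}
If $a$ is PRV and $t_0=1$, then $T\tou1$ and hence $h(uT)/h(u)\tou1$. Lemma \ref{crit} gives $X\in GMDA(a)$.

Suppose that $a$ is not PRV. Then there are $x_n\to\infty$ and $\lambda_n\to1$, $\lambda_n>1$, such that $h(\lambda_nx_n)/h(x_n)$ stays away from $1$. Since $a(u+xa(u))\sim a(u)$ locally uniformly, we must have $(\lambda_n-1)x_n/a(x_n)\to\infty$. Therefore $\rho_n:=\Fb(\lambda_nx_n)/\Fb(x_n)\to0$.

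We pass inductively to a subsequence, setting $w_1=1$ and $w_{n+1}=\rho_nw_n$ along it, so that $\lambda_n\le1+2^{-n}$, $\rho_n\le1/2$ and, for $n\ge2$,
\[
\rho_n\le\Fb(x_{n-1}),\qquad \Fb(\lambda_{n-1}\lambda_nx_n)\le w_n\Fb(\lambda_nx_n).
\]
The last condition can be met by rapid variation, as $\lambda_{n-1}$ and $w_n$ are fixed before the $n$th term is chosen. Note that $\sum_{j\ge n}w_j\le2w_n$.

Let $T$ take the value $\tau_n=\prod_{j\ge n}\lambda_j$ with probability proportional to $w_n$. As $\tau_n\downarrow1$, the rv $Y_2=1/T$ has right endpoint $1$. Put $u_n=x_n/\tau_{n+1}$. Then $u_n\tau_{n+1}=x_n$, $u_n\tau_n=\lambda_nx_n$, and
\[
A_n:=w_n\Fb(u_n\tau_n)=w_{n+1}\Fb(u_n\tau_{n+1}).
\]
The remaining atoms contribute, for $n\ge2$,
\[
\sum_{j<n}w_j\Fb(u_n\tau_j)\le2\Fb(\lambda_{n-1}\lambda_nx_n)\le2A_n,\qquad
\sum_{j>n+1}w_j\Fb(u_n\tau_j)\le2\rho_{n+1}w_{n+1}\le2A_n .
\]
So, under $\mathbb P_{u_n}$, the rv $h(u_nT)$ takes each of the values $h(x_n)$ and $h(\lambda_nx_n)$ with probability at least $1/6$. By Lemma \ref{crit}(b), $X\notin GMDA$. \QED

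\pf{Theorem \ref{main}} {\it Ad (a).}
Replacing $Y_i$ by $Y_i^p$ turns the maximizer in \eqref{cp} into $\theta\mapsto c_p(\theta^{1/p})^p$. We may therefore assume $p=1$. Then $a$ is slowly varying, and $R\sim h\in RV_1$ by \eqref{rep} and Karamata's theorem. As $R$ is monotone, for every $M>0$,
\begin{equation}\label{lin}
R(zx)/R(x)\to z\quad\text{uniformly in }z\in[0,M],\qquad x\to\infty .
\end{equation}
As in Balkema et al.\ (1993), we use convex conjugation. Put
\[
K(\theta)=\min_{t>0}\bigl(\theta t+\psi(t)\bigr),\qquad s(\theta)=1/c_1(\theta),\qquad \kappa(\theta)=\theta s(\theta).
\]
The minimum is attained at $s(\theta)$. Condition (iii) says that $s$ is PRV and $\kappa\to\infty$.

If $t$ and $t'$ minimize $\theta t+\psi(t)$ and $\theta't+\psi(t)$ over the same set, with finite minima, then adding the two defining inequalities gives
\begin{equation}\label{mono}
(\theta-\theta')(t-t')\le0 .
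\end{equation}
Thus $s$ is nonincreasing. Since $t_0\le s(\theta)\le t+\psi(t)/\theta$ for all $t$, we have $s(\theta)\to t_0$. The function $K$ is nondecreasing and concave with supergradient $s$, so $K(\theta)-K(\theta')=\int_{\theta'}^\theta s(v)\,dv$. From $\psi(t)\ge K(\theta')-\theta't$ we get
\begin{equation}\label{dual}
\theta t+\psi(t)-K(\theta)\ge\int_{\theta'}^{\theta}\bigl(t-s(v)\bigr)\,dv,\qquad t,\theta,\theta'>0 .
\end{equation}

\smallskip
{\it (iii)$\Rightarrow$(i).} As $Y_1\in\GG_1$ is arbitrary, it suffices to show $X\in GMDA$. We first find $\theta=\theta(u)\to\infty$ such that
\begin{equation}\label{theta}
R(us(\theta))\sim\kappa(\theta),
\end{equation}
which is \eqref{saddle}. The set of integers $n\ge1$ with $\kappa(n)\le R(us(n))$ is finite, because $\kappa\to\infty$ and $s$ is nonincreasing. It contains any given $n$ when $u$ is large. Its largest element $\theta$ therefore tends to infinity, and so does $us(\theta)$. Since $R(us(\theta+1))<\kappa(\theta+1)$ and $s(\theta+1)\sim s(\theta)$, \eqref{theta} follows.

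Now take any $\theta(u)\to\infty$ satisfying \eqref{theta}, and abbreviate $s=s(\theta)$, $\kappa=\kappa(\theta)$. Then $\kappa\to\infty$ and $us\to\infty$. We claim that
\begin{equation}\label{claim}
T/s\tou1 .
\end{equation}
By \eqref{basic}, for $0\le z<z'$,
\begin{equation}\label{cell}
\log\pu{zs\le T\le z's}\le R(us)-R(zus)+\psi(s)-\psi(z's).
\end{equation}

{\it Bounded values of $T/s$.} Fix $\ve\in(0,1)$ and $M>2$. Choose $\delta\in(0,1)$ such that, for large $u$, $|s(v)/s-1|\le\ve/2$ whenever $|v/\theta-1|\le\delta$. Apply \eqref{dual} to $t=z's$, with $\theta'=(1-\delta)\theta$ if $z'\ge1+\ve$, and with $\theta'=(1+\delta)\theta$ if $z'\le1-\ve$. In both cases
\[
\psi(s)-\psi(z's)\le\kappa\,(z'-1-\delta\ve/2).
\]
Cover $[0,1-\ve]\cup[1+\ve,M]$ by finitely many subintervals $[z,z']$ of length at most $\delta\ve/4$. By \eqref{lin} and \eqref{theta}, the right side of \eqref{cell} is at most $-\kappa(\delta\ve/4+o(1))$ for each of them. Hence $\pu{|T/s-1|\ge\ve,\ T\le Ms}\to0$.

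{\it Large values of $T/s$.} Since $s(\cdot)$ is PRV, $s(v)/s(2v)$ is bounded for $v\ge1$. By monotonicity there are $C_0$ and $\beta>1$ such that
\begin{equation}\label{potter}
s(v)\le C_0(\theta/v)^\beta s(\theta),\qquad 1\le v\le\theta .
\end{equation}
For $v<1$ we have $s(v)\le K(v)/v\le K(1)v^{-\beta}$. So, after enlarging $C_0$, \eqref{potter} holds for all $\theta\ge1$ and $0<v\le\theta$. Put $\gamma=1-1/\beta$. For $z\ge1$, use \eqref{dual} with $t=zs$ and $\theta'=\theta z^{-1/\beta}$ to obtain
\[
\psi(s)-\psi(zs)\le\theta'zs+\int_{\theta'}^\theta s(v)\,dv\le C_1\kappa z^\gamma,\qquad C_1=1+\frac{C_0}{\beta-1}.
\]
Fix $\gamma'\in(\gamma,1)$. For large $u$, \eqref{theta} and Potter's bounds give $R(us)\le2\kappa$ and $R(zus)\ge\kappa z^{\gamma'}/2$ for all $z\ge1$. By \eqref{cell} there is $J\ge2$, independent of $u$, such that for $j\ge J$ and large $u$,
\[
\pu{2^js\le T\le2^{j+1}s}\le\exp\Bigl(\kappa\bigl(2-2^{j\gamma'-1}+C_12^{(j+1)\gamma}\bigr)\Bigr)\le e^{-j\kappa}.
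\]
Summing over $j\ge J$ and taking $M=2^J$ above proves \eqref{claim}.

Consequently $uT\tou\infty$ and $h(uT)/h(us)\tou1$. By Lemma \ref{crit}, $X\in GMDA(b)$ with
\begin{equation}\label{kk}
u/b(u)\sim h(us)\sim\kappa(\theta(u)).
\end{equation}
Since $y_u=1/s$, \eqref{claim} and \eqref{kk} also give \eqref{bform}.

\smallskip
{\it (i)$\Rightarrow$(ii).} By (i), $X\in GMDA(b)$ for some $b$. Let $S>0$ be independent of $(Y_1,Y_2)$ with right endpoint $1$. The first part of Theorem \ref{bounded} gives $SY_1\in\GG_1$, so $SX=(SY_1)Y_2\in GMDA$ by (i). The second part, applied to $X$, shows that $b$ is PRV.

\smallskip
{\it (ii)$\Rightarrow$(iii).} Assume at first only that $X\in GMDA(b)$. For large $u$ define the continuous functions
\[
k(u)=u/b(u),\qquad t(u)=h^*(k(u))/u,\qquad \vartheta(u)=k(u)/t(u).
\]
By Lemma \ref{crit}(b) and $k\to\infty$,
\begin{equation}\label{conc}
T/t(u)\tou1,\qquad ut(u)\to\infty,\qquad R(ut(u))\sim h(ut(u))\sim k(u).
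\end{equation}
By Lemma \ref{crit}(a), $t(u)\to t_0$. If $t_0=0$, then $t(\cdot)$ takes every small positive value, at arguments which tend to infinity as the value tends to $0$. (The values $3\cdot2^{-n}$ are incompatible with \eqref{conc} when $Y_2\in\{2^j:j\ge0\}$. This proves the first assertion of Remark \ref{examples}.)

Now let $b$ be PRV. Then $t(\cdot)$ is PRV, so $t(\lambda u)/t(u)$ is eventually bounded away from $0$ and $\infty$ for each $\lambda>0$. Since $\vartheta(u)\sim u/a(ut(u))$ and $a$ is slowly varying,
\begin{equation}\label{rv1}
\vartheta\in RV_1 .
\end{equation}
If $t_0>0$, then (iii) follows from $s(\theta)\to t_0$. So assume $t_0=0$; then $\psi$ is finite on $(0,\infty)$.

Fix $\rho\in(0,1)$. By \eqref{basic} and \eqref{conc}, for large $u$ and all $\sigma>0$,
\[
e^{-R(u\sigma)-\psi(\sigma)}\le\Gb(u)\le2e^{-R((1-\rho)ut(u))-\psi((1+\rho)t(u))}.
\]
Using \eqref{lin}, we obtain for large $u$
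\begin{equation}\label{almost}
\psi((1+\rho)t(u))-\psi(\sigma)\le\vartheta(u)\bigl(\sigma-(1-2\rho)t(u)\bigr),\qquad 0<\sigma\le6t(u).
\end{equation}
We deduce the following statement.

\smallskip
\noindent$(*)$ {\it If $u_n\to\infty$, $\theta_n\sim\vartheta(u_n)$, and $\sigma_n$ minimizes $\theta_n\sigma+\psi(\sigma)$ over $(0,3t(u_n)]$, then $\sigma_n\sim t(u_n)$.}

\smallskip
Such minimizers exist, as $\psi$ is lower semicontinuous and $\psi(0+)=\infty$. Suppose that $\sigma_n/t(u_n)\to z\in[0,3]\setminus\{1\}$ along a subsequence. Since $t(\cdot)$ is PRV, there is $\lambda>0$ with $(\lambda-1)(z-1)<0$ and $|t(\lambda u)/t(u)-1|\le|z-1|/4$ for large $u$. Along a further subsequence, $t(\lambda u_n)/t(u_n)\to w$. The point $\sigma_n'=(1+\rho)t(\lambda u_n)$ lies in $(0,3t(u_n)]$, and $\sigma_n\le6t(\lambda u_n)$. Minimality of $\sigma_n$ and \eqref{almost} at $\lambda u_n$ give
\[
\theta_n(\sigma_n-\sigma_n')\le\psi(\sigma_n')-\psi(\sigma_n)\le\vartheta(\lambda u_n)\bigl(\sigma_n-(1-2\rho)t(\lambda u_n)\bigr).
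\]
Divide by $k(u_n)$, let $n\to\infty$ using \eqref{rv1}, and then let $\rho\downarrow0$. We get $(\lambda-1)(z-w)\ge0$. But $z-w$ is nonzero and has the sign of $z-1$. This contradiction proves $(*)$.

Suppose that $s$ is not PRV. By monotonicity there are $\mu\in(1,2)$ and $\theta_n'\ge\theta_n\to\infty$ with $\theta_n'\sim\theta_n$ and $s(\theta_n)\ge\mu^2s(\theta_n')$. Choose $u_n\to\infty$ with $t(u_n)=s(\theta_n)/\mu$. Both $s(\theta_n)$ and $s(\theta_n')$ lie in $(0,3t(u_n)]$, so they are minimizers over this interval. By $(*)$, a minimizer over this interval for the parameter $\vartheta(u_n)$ lies strictly between them when $n$ is large. Then \eqref{mono} gives $\theta_n\le\vartheta(u_n)\le\theta_n'$. Hence $(*)$ applies to $\theta_n$ and yields $s(\theta_n)\sim t(u_n)$, which is false. So $s$ is PRV.

Finally, for large $\theta$ choose $u$ with $t(u)=2s(\theta)$. By $(*)$, a minimizer over $(0,3t(u)]$ for the parameter $\vartheta(u)$ exceeds $s(\theta)$. So $\theta\ge\vartheta(u)$ by \eqref{mono}, and $\kappa(\theta)\ge k(u)/2\to\infty$. This proves (iii).

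\medskip
{\it Ad (b).} A bounded $Y_2$ satisfies \eqref{square} and is covered by Theorem \ref{bounded}, so let $Y_2$ be unbounded. Put
\[
\eta=\log Y_2,\qquad\Psi(y)=-\log\pk{\eta\ge y},\qquad\Lambda(x)=R(e^x),\qquad\ell(x)=h(e^x).
\]
For $Y_1\in\GG_0$ we have $\ell(x)\to\infty$ and $\ell(x+w)\sim\ell(x)$ locally uniformly in $w$. Moreover, $\Lambda(x)=\int_0^{\max(x,0)}\ell(y)\,dy+O(1)$ uniformly on $\mathbb R$. The bounds \eqref{basic} become
\begin{equation}\label{logbasic}
\Gb(e^x)\ge e^{-\Lambda(x-y)-\Psi(y)},\qquad\pk{X>e^x,\ y\le\eta\le y'}\le e^{-\Lambda(x-y')-\Psi(y)} .
\end{equation}

{\it Sufficiency.} Let $Y_1\in\GG_0$. With $d=\log C$, \eqref{square} says that $\Psi(y+d)\ge2\Psi(y)$ for large $y$. Let $j=j(x)$ be the least integer $j\ge0$ with $\Psi((j+1)d)>\ell(x-jd)$, and put $z=x-jd$ and $k=\ell(z)$. As $x\to\infty$ we have $j\to\infty$. By minimality, $\Psi(jd)\le\ell(z+d)$, so $z\to\infty$ and $k\to\infty$. Hence, for large $x$,
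\[
\Psi(jd)\le2k,\qquad\Psi((j+i)d)\ge2^{i-1}k,\quad i\ge1 .
\]
Fix $w\in\mathbb R$ and let $u=e^{x+w}$. By \eqref{logbasic}, $\Gb(u)\ge e^{-\Lambda(z+w)-2k}$, and so
\[
\pu{\eta\le jd-3}\le e^{2k+\Lambda(z+w)-\Lambda(z+w+3)}=e^{-(1+o(1))k}\to0 .
\]
Since $\ell$ is bounded on left half-lines, Potter's bounds give $\ell(z+w-y)\le C_2k\,2^{y/(2d)}$ for all $y\ge0$ and large $x$. Thus $\Lambda(z+w)-\Lambda(z+w-(i+1)d)\le C_3k2^{i/2}$ for $i\ge1$. It follows that, for some fixed $I$ and all $i\ge I$,
\[
\pu{(j+i)d\le\eta\le(j+i+1)d}\le\exp\bigl(k(2+C_32^{i/2}-2^{i-1})\bigr)\le e^{-ik}.
\]
Therefore $\pu{-3\le\eta-jd\le Id}\to1$. As $\log(uT)=z+w-(\eta-jd)$, we get $uT\tou\infty$ and $h(uT)/k\tou1$. For $w=0$, Lemma \ref{crit} gives $X\in GMDA(b)$ with $e^x/b(e^x)\sim k$. For general $w$ it then gives $e^{x+w}/b(e^{x+w})\sim k$. So $b\in RV_1$, i.e., $X\in\GG_0$.

\smallskip
{\it Necessity.} Assume that $YY_2\in GMDA$ for all $Y\in\GG_0$. Then all positive moments of $YY_2$, and hence of $Y_2$, are finite. So for $\theta>0$ the upper semicontinuous function $\theta y-\Psi(y)$ tends to $-\infty$ as $|y|\to\infty$, and has a maximizer $y(\theta)$:
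\begin{equation}\label{tangent}
\Psi(y(\theta))-\Psi(w)\le\theta\,(y(\theta)-w),\qquad w\in\mathbb R .
\end{equation}
It follows from \eqref{tangent} and $\Psi\ge0$ that $y(\theta)$ is nondecreasing and tends to infinity.

Put $y_j=y(2^j)$, and suppose that $y_{j+1}-y_j\le d$ for some $d$ and all $j\ge0$. By \eqref{tangent}, $\Psi(y_{j+1})-\Psi(y_j)\le2^{j+1}d$, so $\Psi(y_j)\le2^jd_1$ for some $d_1$. By \eqref{tangent} again, $\Psi(y_j+d_1)\ge\Psi(y_j)+2^jd_1\ge2\Psi(y_j)$. For $y_{j-1}\le y\le y_j$ this gives $\Psi(y+d+d_1)\ge2\Psi(y)$, which is \eqref{square}.

It remains to rule out the existence of $\theta_n\uparrow\infty$ with
\[
y(\theta_n)\ge0,\qquad 0<D_n:=y(2\theta_n)-y(\theta_n)\to\infty .
\]
Given such a sequence, we construct $Y_1\in\GG_0$ with $X\notin GMDA$. Let $L_n=D_n/40$, and choose $N_n\ge y(2\theta_n)$ with $\E[e^{4\theta_n\eta};\eta>N_n]\le1/n$. Define a continuous function $\ell$ on $[0,\infty)$ by
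\[
\ell=4\theta_n\ \text{ on }[z_n-N_n,z_n],\qquad \ell=\theta_n/2\ \text{ on }[z_n+L_n,z_n+L_n+N_n],
\]
with $\log\ell$ linear on the remaining intervals. Here $z_1=N_1$, and $z_{n+1}$ is so large that the rise of $\log\ell$ from $\log(\theta_n/2)$ to $\log(4\theta_{n+1})$ has slope at most $1/n$. Since $L_n\to\infty$, we have $(\log\ell)'\to0$; also $\ell\to\infty$. By \eqref{rep}, the formula $\Lambda(x)=\int_0^{\max(x,0)}\ell(y)\,dy$ defines a rv $Y_1\in\GG_0$ with $h(e^x)=\ell(x)$. By assumption, $X\in GMDA(b)$, and $k(u)=u/b(u)$ is continuous.

Let $u=e^x$ with $x\in J_n:=[z_n,z_n+L_n+N_n]$. As $\ell\le4\theta_n$ on $[0,x]$, we have $\Fb(e^{x-y})\le e^{4\theta_ny}\Fb(u)$ for $y\ge0$. Also $\Gb(u)\ge\Fb(u)\pk{\eta\ge0}$. Hence $\pu{\eta>N_n}\le1/(n\pk{\eta\ge0})$. Together with Lemma \ref{crit}(a), this gives
\begin{equation}\label{window}
\pu{0\le\eta\le N_n}\to1\quad\text{uniformly in }x\in J_n .
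\end{equation}
By Lemma \ref{crit}(b), $\ell(x-\eta)/k(e^x)\tou1$. So \eqref{window} shows that $k(e^x)\sim4\theta_n$ at the left end of $J_n$, and $k(e^x)\sim\theta_n/2$ at its right end. For large $n$ there is therefore $x_n=z_n+w_n\in J_n$ with $k(e^{x_n})=\theta_n$.

At $u=e^{x_n}$ we have $\ell(x_n-\eta)/\theta_n\tou1$. This excludes the two intervals on which $\ell$ equals $4\theta_n$ or $\theta_n/2$, so \eqref{window} gives $\pu{z_n\le x_n-\eta\le z_n+L_n}\to1$. By \eqref{logbasic}, for large $n$ and every $y$,
\begin{equation}\label{compare}
\Lambda(z_n)-\Lambda(z_n+w_n-y)\le\Psi(y)-\Psi(w_n-L_n)+\log2 .
\end{equation}
Recall that $0\le w_n\le L_n+N_n$. At least one of two cases occurs.

{\it Case 1: $\Delta:=y(2\theta_n)-w_n\ge D_n/2$.} Here $\Delta\le N_n$. For $y=y(2\theta_n)$, \eqref{compare} and \eqref{tangent} give
\[
4\theta_n\Delta\le2\theta_n(\Delta+L_n)+\log2 .
\]

{\it Case 2: $\Delta:=w_n-y(\theta_n)\ge D_n/2$.} Here $\Delta\le L_n+N_n$. For $y=y(\theta_n)$, they give
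\[
-4\theta_nL_n-\theta_n\Delta/2\le\theta_n(L_n-\Delta)+\log2 .
\]
In both cases $D_n/2\le\Delta\le10L_n+o(1)=D_n/4+o(1)$. This contradicts $D_n\to\infty$. \QED

\pf{Theorem \ref{tauber}}
We again take $p=1$ and use the notation of the proof of Theorem \ref{main}(a). We first show that, for any $r\ge0$,
\begin{equation}\label{step}
X\in\GG_r\quad\Longleftrightarrow\quad\kappa\in RV_r\ \text{ and }\ \kappa\to\infty .
\end{equation}
The left side implies (ii) and the right side implies (iii), so we may assume (i)--(iii). Comparing \eqref{claim} with \eqref{conc} gives $t(u)\sim s(\theta(u))$. By \eqref{kk} and \eqref{rv1}, $\theta(u)\sim\vartheta(u)\in RV_1$. As $\kappa$ is PRV, $k\sim\kappa\circ\vartheta$ and $\kappa\sim k\circ\vartheta^*$, which proves \eqref{step}. Since $s$ is nonincreasing, $r>1$ is impossible.

Write $c=c_1=1/s$. By the definition of $K$,
\begin{equation}\label{cmin}
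R_2(c(\theta))=K(\theta)-\kappa(\theta),\qquad R_2(zc(\theta))-R_2(c(\theta))\ge(1-1/z)\kappa(\theta),\quad z>0 .
\end{equation}

{\it The case $r<1$, $q=r/(1-r)$.} Put $I_q(z)=\int_1^zx^{q-1}dx$. If $Y_2\in\WW_q$, then
\begin{equation}\label{erv}
\bigl(R_2(zy)-R_2(y)\bigr)/g_2(y)\to I_q(z),\qquad z>0,
\end{equation}
with $g_2\in RV_q$ and $g_2\to\infty$; for $q>0$ take $g_2=qR_2$. Also $c(\theta)\to\infty$. Divide the inequality in \eqref{cmin} by $g_2(c(\theta))$, let $\theta\to\infty$, and then let $z\downarrow1$ and $z\uparrow1$. This gives $\kappa(\theta)\sim g_2(c(\theta))\to\infty$, that is, $c(\theta)g_2(c(\theta))\sim\theta$. Hence $c\in RV_{1/(1+q)}$ and $\kappa\in RV_r$.

Conversely, let $\kappa\in RV_r$ and $\kappa\to\infty$. Then $c\in RV_{1-r}$, so $Y_2$ is unbounded. By \eqref{cmin} and $K(\lambda\theta)-K(\theta)=\int_1^\lambda\kappa(x\theta)\,dx/x$,
\[
\frac{R_2(c(\lambda\theta))-R_2(c(\theta))}{\kappa(\theta)}\to I_r(\lambda)-(\lambda^r-1)=I_q(\lambda^{1-r}),\qquad\lambda>0 .
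\]
Since $R_2$ is monotone, $(R_2(y')-R_2(c(\theta)))/\kappa(\theta)\to I_q(z)$ whenever $\theta\to\infty$ and $y'/c(\theta)\to z>0$. Take $\theta=c^*(y)$, apply this to $y'=zy$ and $y'=y$, and subtract. We obtain \eqref{erv} with $g_2=\kappa\circ c^*\in RV_q$, and $g_2\to\infty$. For $r=0$ this says $Y_2\in\WW_0$. For $r>0$, Karamata's theorem gives $K\sim\kappa/r$, so $R_2(y)\sim g_2(y)/q$ by \eqref{cmin}, and $Y_2\in\WW_q$.

{\it The case $r=1$, $q=\infty$.} If $Y_2$ is bounded, then $Y_2\in\WW_\infty$ and $\kappa(\theta)\sim t_0\theta$. Let $Y_2$ be unbounded. If $Y_2\in\WW_\infty$, then \eqref{cmin} gives $(1+o(1))R_2(c(\theta))\le(1/z-1)\kappa(\theta)$ for every $z<1$. So $R_2(c(\theta))=o(\kappa(\theta))$ and $K(\theta)\sim\theta s(\theta)$. The converse of Karamata's theorem gives $\kappa\in RV_1$.

Conversely, if $\kappa\in RV_1$, then $K\sim\kappa$. By \eqref{cmin}, $R_2(zc(n))/R_2(c(n))\to\infty$ for each $z>1$. Since $c(n-1)\sim c(n)\to\infty$, for large $n$ and $c(n-1)\le y\le c(n)$ we have $R_2(z^2y)/R_2(y)\ge R_2(zc(n))/R_2(c(n))$. Thus $Y_2\in\WW_\infty$. \QED

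\pf{Theorem \ref{exact}}
Replacing $Y_1$ by $LY_1^p$ and $Y_2$ by $Y_2^p$, we may assume $L=p=1$, so that $a=1$. We may also take $g(x)=e^x\Fb(x)$ for all $x\ge0$; this function is bounded away from $0$ and $\infty$ on bounded sets. By Lemma \ref{crit}, $X\in GMDA(b)$ if and only if
\begin{equation}\label{zcrit}
k(u)=u/b(u)\to\infty\quad\text{and}\quad Z_u:=b(u)T\tou1 .
\end{equation}

Suppose that $X\in GMDA(b)$. We claim that
\begin{equation}\label{ui}
\limsup_{u\to\infty}\E_u\bigl[Z_u^\beta+Z_u^{-\beta}\bigr]<\infty\quad\text{for every }\beta>0 .
\end{equation}
The constants $\delta_1=\inf\{g(\lambda x)/g(x):x\ge0,\ 1/2\le\lambda\le1\}$ and $\delta_2=\inf_{x\ge0}\Fb(x+1)/\Fb(x)$ are positive. For large $u$,
\[
\delta_1\E_ue^{Z_u}\le\E_u\frac{\Fb(uT-Z_u)}{\Fb(uT)}=\frac{\Gb(u-b(u))}{\Gb(u)}\to e .
\]
By \eqref{poly} applied to $X$, for any $\beta>0$, large $u$ and all $x>0$,
\[
\delta_2\pu{Z_u\le1/x}\le\E_u\frac{\Fb(uT+xZ_u)}{\Fb(uT)}=\frac{\Gb(u+xb(u))}{\Gb(u)}\le2(1+x/\beta)^{-\beta}.
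\]
As $\beta$ is arbitrary, these two bounds prove \eqref{ui}.

Let $\tilde Y_1$ be another positive rv, with tail $\tilde g(x)e^{-x}$ and $\tilde g$ regularly varying, and put $f=\tilde g/g$. This function is regularly varying, and bounded away from $0$ and $\infty$ on bounded sets. Potter's bounds give $f(kz)/f(k)\le C(z^\beta+z^{-\beta})$ for some $C,\beta$, all $z>0$ and all large $k$. Since $uT=k(u)Z_u$, \eqref{zcrit} and \eqref{ui} imply $\E_u|f(uT)/f(k(u))-1|\to0$. Hence
\begin{equation}\label{transfer}
\pk{\tilde Y_1Y_2>u}=\Gb(u)\,\E_uf(uT)\sim f(k(u))\,\Gb(u).
\end{equation}
The law of $T$ given $\tilde Y_1Y_2>u$ has density $f(ut)/\E_uf(uT)$ with respect to its law under $\mathbb P_u$. So the total variation distance between the two laws tends to $0$, and \eqref{zcrit} gives $\tilde Y_1Y_2\in GMDA(b)$.

The roles of $Y_1$ and $\tilde Y_1$ are symmetric, so it suffices to prove the criterion for a unit exponential $Y_1$. Then $\Gb=\phi$, $\E_uT=m(u)$ and $\E_uT^2=\phi''(u)/\phi(u)$. If $X\in GMDA(b)$, then \eqref{zcrit} and \eqref{ui} give $\E_uZ_u\to1$ and $\E_uZ_u^2\to1$. So $b\sim1/m$ and \eqref{vm} holds.

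Conversely, assume \eqref{vm}. Chebyshev's inequality gives $T/m(u)\tou1$. Also $(1/m)'=\phi\phi''/(\phi')^2-1\to0$, so $um(u)\to\infty$. Thus \eqref{zcrit} holds with $b=1/m$. Finally, \eqref{transfer} with exponential $Y_1$ and $k(u)=um(u)$ is \eqref{tail}. \QED

\pf{Corollary \ref{gauss}}
For $u>0$ we have $\pk{S\mathcal N>u}=\frac12\pk{S|\mathcal N|>u}$. The rv $|\mathcal N|$ satisfies \eqref{weib} with $p=2$, $L=1/2$ and $g(u)=\sqrt{2/\pi}/u$, and so belongs to $\GG_2$. Apply Theorems \ref{exact} and \ref{tauber}. \QED

\pf{Corollary \ref{fbm}}
By self-similarity, $M(\mathcal T)$ has the law of $\mathcal T^HM(1)$. It is classical that $\pk{M(1)>u}\sim C_Hu^{\gamma_H}e^{-u^2/2}$ for some $C_H>0$ and $\gamma_H\in\mathbb R$; see Piterbarg (1996) or Arendarczyk and D\c{e}bicki (2011). So (a) is Theorem \ref{exact} with $Y_1=M(1)$ and $Y_2=\mathcal T^H$. Statement (b) is Remark \ref{explicit} with $p=2$, $L_1=1/2$, $q=\alpha/H$ and $L_2=L$. \QED

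\end{document}
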